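\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,hyperref}
\usepackage[ruled,vlined]{algorithm2e}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\mathbf e}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\begin{frontmatter}
\title{Optimal Error Exponents for Robust and Parallel Bayesian Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sample of size $N$ is split into $R$ subsets, an unknown fraction $\nu<1/2$ of which is corrupted, and we wish to find the model that generated it. Zhang, Lam and Lin proposed the geometric median of the subset posterior model probabilities, with an error bound whose exponent is at most of order $R\log(N/R)$. We let each subset report one model and one weight, and take a weighted geometric median. Under their prior mass and separation conditions alone, the result is exactly the point mass on the true model, except with probability $\exp\{-N[(1-2\nu)B_0-o(1)]\}$. Here $B_0$ is the Bhattacharyya distance to the wrong models. We then determine all functions $b$ for which some procedure, even one using the pooled data, has exponent $(1-2\nu)b(\theta)$ at every parameter $\theta$ and every $\nu$. Weighted medians attain all of them. For selecting a given number of variables in a normal linear model with isotropic Gaussian design, one procedure has the optimal exponent at all signal strengths and contamination levels, while unweighted geometric medians reach at most half of it.
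\end{abstract}
\end{frontmatter}

\section{INTRODUCTION}

When several models compete to explain a data set, a basic measure of a selection procedure is how often it picks a wrong one. Our running example is the normal linear model
\begin{equation}
Y=X^T\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2),\label{linmod}
\end{equation}
in which $X$ has $D$ coordinates and a model specifies which coefficients are nonzero. Suppose that the $N$ observations are held in $R$ subsets of size $s$, and that an unknown fraction $\nu$ of the subsets cannot be trusted. We ask how small the probability of a wrong selection can be, and how much each subset must report to achieve it.

Zhang, Lam and Lin \cite{zll} aggregate the subset posterior model probabilities by their geometric median, following \cite{minsker,msld,wpd}. They assume entropy, sieve and prior mass conditions at a rate $\varepsilon_s$, and that the truth is separated from the wrong models. Their Theorems 3 and 4 place the median within a multiple of $\delta$ of the true model, except with probability
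\begin{equation}
\exp\Big\{-R(1-\nu)\,\psi\Big(\frac{\alpha-\nu}{1-\nu},q\Big)\Big\}.\label{old}
\end{equation}
Here $\alpha<1/2$, $\psi$ is the binary relative entropy, and $q$ is of order $1/(s\varepsilon_s^2\delta)$. The exponent in \eqref{old} is at most of order $R\log s$.

Later robust aggregation methods address parameter estimation \cite{my,yan}, and distributed marginal likelihoods have been studied for clean data \cite{buchholz}. Posteriors built from robust tests contract under weak conditions on the prior \cite{baraud,br}, but these results concern rates on the pooled sample. The closest work on exact exponents is that of Ren, Yan and Mo \cite{rym}. For two \emph{simple} hypotheses and a fixed number of sensors, they find the optimal exponent under attack and its trade-off with the exponent without attack. They also treat an unknown number of attacked sensors. In model selection there are many hypotheses, each with unknown and possibly infinite-dimensional parameters, so a subset no longer has a single sufficient likelihood ratio.

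Our contribution is to show that one model label and one weight per subset still suffice. Theorem \ref{thm:finite} replaces \eqref{old} by a finite-sample bound with exponent of order $N$. It needs no entropy or sieve condition, allows outliers in every subset, and extends to nested models. Theorem \ref{thm:opt} characterizes the exponents of the form $(1-2\nu)b(\theta)$ that any procedure can attain, and shows that weighted medians attain all of them. Theorem \ref{thm:bayes} obtains the weights from ordinary subset posteriors. Theorem \ref{thm:plain} finds the exact worst-case exponent of the unweighted median of \cite{zll}, and Theorem \ref{thm:linear} shows that in \eqref{linmod} it loses at least a factor of two.

Several ingredients are borrowed. Attaching reliabilities to local decisions to recover a factor of two is the idea of Forney's generalized minimum distance decoding \cite{forney}; a similar device is used for relaying in \cite{ls}. Tournaments of robust tests go back to Le Cam \cite{lecam} and Birg\'e \cite{birge06,birge13}, and clipped likelihood ratios to Huber \cite{huber}. Our lower bounds use the usual attack in which corrupted subsets imitate the other hypothesis; compare \cite{rym}.

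\section{BAYESIAN MODEL SELECTION UNDER CONTAMINATION}

The parameter space $\mathcal S$ is the disjoint union of models $M_1,\ldots,M_K$ and carries a prior $\Pi$. We write $k(\theta)$ for the model label of $\theta$, and $\e_k\in\mathbb R^K$ for the point mass on $M_k$. One observation $Z=(X,Y)$ has law $P_\theta$, with a jointly measurable density $p_\theta$ relative to a $\sigma$-finite measure. The covariate law is either fixed, as in \cite{zll}, or part of $\theta$.

The clean data are $N=Rs$ independent draws from a law $P_0$ with density $p_0$. An adversary sees the data and all auxiliary randomness, and then replaces the contents of at most $m=\nu R<R/2$ subsets. We write $\PP_0^m$ for the largest probability of an event over such adversaries, and $\PP_\theta^m$ when $P_0=P_\theta$. The symbols $E_0$, $E_\theta$ and $E_Q$ denote expectations over one clean subset. None of our procedures uses $m$. Limits are taken as $s\to\infty$, and in all upper bounds the remainder terms are uniform in $R\geq1$ and $m$.

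For $0<t<1$ let
\[
\Lambda_t(P,P')=-\log\int p^{1-t}p'^{\,t},\qquad B=\Lambda_{1/2},\qquad C=\sup_{0<t<1}\Lambda_t .
\]
Thus $B$ is the Bhattacharyya distance and $C$ is the Chernoff information. Since $\Lambda_t$ is nonnegative and concave in $t$, we have $C/2\leq B\leq C$. Chernoff's theorem \cite{chernoff} states that, if $C(P,P')<\infty$,
\begin{equation}
\int\min(p^{\otimes n},p'^{\,\otimes n})=e^{-n(C(P,P')+o(1))}\qquad(n\to\infty).\label{chernoff}
\end{equation}
The Hellinger angle $\omega(P,P')=\arccos\int\sqrt{pp'}$ is a metric equivalent to the Hellinger distance, and it dominates total variation. For $a>1$ let $\mathcal D_a(P\|P')=(a-1)^{-1}\log\int p^ap'^{\,1-a}$ be the R\'enyi divergence. Then $\omega^2\leq2B\leq\KL\leq\mathcal D_a$.

We call positive numbers $(b,b')$ \emph{compatible} with $(P,P')$ if
\begin{equation}
\frac{\KL(Q\|P)}{b}+\frac{\KL(Q\|P')}{b'}\geq2\quad\text{for every probability measure }Q.\label{compat}
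\end{equation}
Because $\Lambda_t(P,P')=\inf_Q\{(1-t)\KL(Q\|P)+t\KL(Q\|P')\}$ \cite{veh}, this is equivalent to
\begin{equation}
\Lambda_{b/(b+b')}(P,P')\geq\frac{2bb'}{b+b'}.\label{compat2}
\end{equation}
A pair with a zero entry always counts as compatible. Compatibility is preserved when either number is decreased, and $(b,b)$ is compatible exactly when $b\leq B(P,P')$.

A function $b:\mathcal S\to[0,\infty)$ is \emph{feasible} if $(b(\theta),b(\theta'))$ is compatible with $(P_\theta,P_{\theta'})$ whenever $k(\theta)\neq k(\theta')$. For example, $b$ is feasible if $b(\theta)$ never exceeds the Bhattacharyya distance from $P_\theta$ to the other models.

\section{DIVIDE-AND-CONQUER WITH WEIGHTED VOTES}

Subset $j$ reports a \emph{vote} $(k_j,w_j)\in\{1,\ldots,K\}\times[0,1]$. In our upper bounds a corrupted subset may report any vote. The aggregate is the weighted geometric median
\begin{equation}
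Pr_*\in\argmin_{y}\sum_{j=1}^Rw_j\|y-\e_{k_j}\|,\label{median}
\end{equation}
where $y$ ranges over probability vectors and the norm is Euclidean. A vote $(k,w)$ charges model $l$ the \emph{penalty}
\[
U_l=\begin{cases}(1-w)/2,&l=k,\\ (1+w)/2,&l\neq k.\end{cases}
\]
We write $U_{l,j}$ for the penalty from subset $j$.

\begin{lemma}\label{lem:agg}
If $\sum_jU_{1,j}<R/2$, then $\e_1$ is the unique minimizer in \eqref{median}. Consequently, for every $b\geq0$,
\[
\PP_0^m(Pr_*\neq\e_1)\leq\big(E_0e^{2sbU_1}\big)^R\,e^{-(1-2\nu)Nb}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:agg}.}
By the triangle inequality, the objective at $y$ exceeds that at $\e_1$ by at least
\[
\|y-\e_1\|\Big(\sum_{k_j=1}w_j-\sum_{k_j\neq1}w_j\Big)=\|y-\e_1\|\Big(R-2\sum_jU_{1,j}\Big).
\]
This proves the first claim. The adversary raises $\sum_jU_{1,j}$ by at most $m$, so a failure requires the clean sum to be at least $R/2-m$. Markov's inequality gives the bound.\hfill\qed

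\medskip
We use two kinds of votes. Throughout, $[x]_0^1=\min\{1,\max\{0,x\}\}$.

\emph{Bayes votes.} Lemma \ref{lem:agg} suggests a loss function. Given a bounded measurable $b\geq0$, subset $j$ reports a vote minimizing
\begin{equation}
\int\exp\{2s\,b(\theta)\,U_{k(\theta)}\}\,\Pi(d\theta\,|\,Z_{(j)}),\label{bayes}
\end{equation}
where $\Pi(\cdot\,|\,Z_{(j)})$ is its ordinary posterior. For each label this is a convex problem in one variable. If $b>0$ is constant, $k_j$ is the most probable model, and with $\pi_j$ its posterior probability,
\begin{equation}
w_j=\Big[\frac1{2sb}\log\frac{\pi_j}{1-\pi_j}\Big]_0^1.\label{odds}
\end{equation}
This version uses the data only through the subset posterior model probabilities.

\emph{Tournament votes.} Take candidates $\theta_1,\ldots,\theta_n$. For each pair with different labels, take data-dependent scores in $[0,1]$ with $u_{ii'}+u_{i'i}=1$. Let $\phi_i=\max\{u_{ii'}:k(\theta_{i'})\neq k(\theta_i)\}$, an empty maximum being zero. Let $h$ minimize $\phi_i$, and report $(k(\theta_h),[1-2\phi_h]_0^1)$.

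\begin{lemma}\label{lem:tour}
A tournament vote satisfies $U_{k(\theta_i)}\leq\phi_i$ for every candidate $\theta_i$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:tour}.}
If $k(\theta_i)=k(\theta_h)$, the penalty is $\min(\phi_h,1/2)\leq\phi_i$. Otherwise it is $\max(1-\phi_h,1/2)$. In that case $\phi_i\geq u_{ih}=1-u_{hi}\geq1-\phi_h$, and adding $\phi_i\geq\phi_h$ gives $\phi_i\geq1/2$.\hfill\qed

\medskip
The \emph{sampled tournament} with parameters $(n,\varepsilon)$ draws its $n$ candidates independently from $\Pi$, afresh for each subset. For a pair with densities $p,p'$ and angle $\tau=\omega(P,P')>2\varepsilon$, put
\begin{equation}
f=\frac{\sin(\varepsilon)\sqrt p+\sin(\tau-\varepsilon)\sqrt{p'}}{\sin(\tau-\varepsilon)\sqrt p+\sin(\varepsilon)\sqrt{p'}},\qquad \lambda=-\log\cos(\tau-2\varepsilon),\label{f}
\end{equation}
with $0/0=1$. The score of $p$ against $p'$ is
\[
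u=\Big[\frac12+\frac1{2s\lambda}\sum_{i=1}^s\log f(Z_i)\Big]_0^1 .
\]
If $\tau\leq2\varepsilon$, the score is $1/2$. Exchanging $p$ and $p'$ turns $f$ into $1/f$, so the two scores sum to one.

\begin{algorithm}
\caption{Model selection by weighted votes.}
\For{$j=1,\ldots,R$ in parallel}{
Compute a Bayes vote or a tournament vote $(k_j,w_j)$ from $Z_{(j)}$\\
}
Return the weighted median \eqref{median}, to be used for selection or as model averaging weights.
\end{algorithm}

\section{OPTIMAL CONCENTRATION AND ROBUSTNESS}

We begin with a finite-sample bound. Let $M_1$ be the model to be found, and set
\[
\Delta=\inf_{\theta\notin M_1}\omega(P_0,P_\theta),\qquad B_0=-\log\cos\Delta=\inf_{\theta\notin M_1}B(P_0,P_\theta).
\]
The non-nestedness assumption of \cite{zll} is $\Delta>0$. The next theorem does not require $P_0$ to belong to any model.

\begin{thm}[Finite-Sample Concentration]\label{thm:finite}
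Suppose that $0<3\varepsilon<\Delta$ and
\[
n\,\Pi\big(\theta:\omega(P_0,P_\theta)\leq\varepsilon\big)\geq2s\log(1/\varepsilon).
\]
Allow the adversary to replace $m$ whole subsets and, in addition, $\ell$ single observations anywhere in the sample. Then the sampled tournament gives $Pr_*=\e_1$ except with probability at most
\begin{equation}
(n+1)^R\,(\sin\varepsilon)^{-2\ell}\,\{\cos(\Delta-3\varepsilon)\}^{(1-2\nu)N}.\label{finite}
\end{equation}
\end{thm}

\noindent\textbf{Proof of Theorem \ref{thm:finite}.}
Let $b=-\log\cos(\Delta-3\varepsilon)$, so that $b\leq-\log\sin3\varepsilon\leq\log(1/\varepsilon)$. We define a variable $T_j\geq1$ for each clean subset. If none of its candidates is within $\varepsilon$ of $P_0$, set $T_j=e^{2sb}$. Otherwise let $\theta$ be the first such candidate, which lies in $M_1$, and set
\[
T_j=1+\sum_{\theta'}e^{s\lambda_{\theta\theta'}}\prod_{i=1}^sf_{\theta\theta'}(Z_i).
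\]
The sum runs over the candidates outside $M_1$. Each of them has angle at least $\Delta-\varepsilon>2\varepsilon$ to $\theta$, so $\lambda_{\theta\theta'}\geq b$. The corresponding score satisfies $e^{2sbu}\leq e^{2s\lambda u}\leq\max\{1,e^{s\lambda}\prod_if(Z_i)\}$. By Lemma \ref{lem:tour}, $e^{2sbU_{1,j}}\leq T_j$ in both cases.

By Lemma \ref{lem:birge} in the Appendix, each summand has expectation at most one given the candidates. The first case has probability at most $\varepsilon^{2s}\leq e^{-2sb}$. Hence $E_0T_j\leq n+1$.

Since $\sin\varepsilon\leq f\leq1/\sin\varepsilon$, replacing one observation multiplies $T_j$ by at most $(\sin\varepsilon)^{-2}$. A wholly corrupted subset has penalty at most one. The penalties $\tilde U_{1,j}$ after contamination therefore satisfy
\[
\exp\Big\{2sb\sum_j\tilde U_{1,j}\Big\}\leq e^{2sbm}(\sin\varepsilon)^{-2\ell}\prod_jT_j.
\]
By Lemma \ref{lem:agg}, a failure makes the left side at least $e^{Nb}$. The $T_j$ are independent, and Markov's inequality gives \eqref{finite}.\hfill\qed

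\medskip
With $\varepsilon$ fixed and $n=s^2$, the theorem applies for large $s$ whenever the $\varepsilon$-ball has positive prior mass. The bound then stays exponentially small when $\ell$ is a small constant multiple of $N$. The guarantee of \cite{zll} requires more than half of the subsets to contain no outlier.

The angles in \eqref{f} depend on the covariate law. If it is unknown, one may use a single number $\tau\in(2\varepsilon,\Delta-\varepsilon]$ for all pairs. The covariate density then cancels from $f$, and the same proof gives \eqref{finite} with $\tau-2\varepsilon$ in place of $\Delta-3\varepsilon$. From now on $\ell=0$.

\begin{cor}\label{cor}
Suppose that $\varepsilon_s\to0$, $s\varepsilon_s^2\to\infty$, and
\begin{equation}
\Pi\big(\theta:\KL(P_0\|P_\theta)\leq\varepsilon_s^2\big)\geq e^{-cs\varepsilon_s^2}.\label{mass}
\end{equation}
Use the sampled tournament with $\varepsilon=\varepsilon_s$ and $n=\lceil2s\log(1/\varepsilon_s)e^{cs\varepsilon_s^2}\rceil$.
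\begin{enumerate}
\item (Non-nested models.) If $0<B_0<\infty$, then
\[
\PP_0^m(Pr_*\neq\e_1)\leq\exp\{-N[(1-2\nu)B_0-O(\varepsilon_s)]\}.
\]
\item (Nested models.) List the models in order of preference, and let $M_{k_0}$ be the first at $\omega$-distance zero from $P_0$. Let $\delta_s\to0$ with $\delta_s/\varepsilon_s\to\infty$ and $s\delta_s^2/\log s\to\infty$. Relabel each $\theta$ by the first model at distance less than $\delta_s$ from $P_\theta$. Then
\[
\PP_0^m(Pr_*\neq\e_{k_0})\leq\exp\{-N\delta_s^2[1-2\nu-o(1)]/2\}.
\]
\end{enumerate}
\end{cor}

\noindent\textbf{Proof of Corollary \ref{cor}.}
Since $\omega^2\leq\KL$, the mass condition of Theorem \ref{thm:finite} holds. Also $s^{-1}\log(n+1)=O(\varepsilon_s^2+s^{-1}\log s)=O(\varepsilon_s)$. Result 1 follows because $-\log\cos$ is Lipschitz on $[0,\Delta]$.

For Result 2, the models before $M_{k_0}$ are eventually at distance at least $2\delta_s$ from $P_0$. Every $\theta$ with $\omega(P_0,P_\theta)<\delta_s$ then has label $k_0$. So the relabeled problem has $\Delta\geq\delta_s$, and we apply \eqref{finite} with $-\log\cos x\geq x^2/2$.\hfill\qed

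\medskip
Condition \eqref{mass} is part of the third assumption of \cite{zll}; their first two assumptions are not used. Result 1 raises the exponent of \eqref{old} from order $R\log s$ to order $Rs$, and replaces closeness to $\e_1$ by equality. Their joint statement for model and parameter is a union bound with a parameter result of \cite{msld}, so Result 1 can be substituted for its model selection term.

Our main theorem shows that pooling the data cannot improve on weighted votes. A \emph{selection rule} is any sequence of possibly randomized maps $\hat k$ from all $N$ observations to a label.

\begin{thm}[Optimality of Weighted Medians]\label{thm:opt}
Suppose that $\mathcal S$ is a countable union of $\omega$-totally bounded sets, and let $R=R_s\to\infty$. For any $b:\mathcal S\to[0,\infty)$, the following are equivalent.
\begin{enumerate}
\item Some selection rule satisfies, for all $\theta\in\mathcal S$ and all $\nu\in[0,1/2)$,
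\[
\limsup_{s\to\infty}\frac1N\log\PP_\theta^{\lfloor\nu R\rfloor}\big(\hat k\neq k(\theta)\big)\leq-(1-2\nu)b(\theta).
\]
\item The function $b$ is feasible.
\item There are votes, not depending on $R$ or $m$, such that for all $\theta\in\mathcal S$,
\[
\PP_\theta^m(Pr_*\neq\e_{k(\theta)})\leq\exp\{-N[(1-2m/R)b(\theta)-o(1)]\},
\]
uniformly in $R\geq1$ and $m<R/2$.
\end{enumerate}
\end{thm}

\noindent\textbf{Proof of Theorem \ref{thm:opt}.}
Statement 3 implies 1 by selecting the largest coordinate of $Pr_*$.

\emph{Proof that 1 implies 2.} Suppose that \eqref{compat} fails at some $Q$, for $\theta,\theta'$ with different labels and positive values $b,b'$. Write $d=\KL(Q\|P_\theta)$ and $d'=\KL(Q\|P_{\theta'})$; both are finite. Choose $x>d/b$ and $x'>d'/b'$ with $x+x'=2$. Put $\nu=1/2-x/4$ and $\nu'=1/2-x'/4$. These lie in $(0,1/2)$ and sum to $1/2$.

Fix disjoint groups $G,G'$ of $\lfloor\nu R\rfloor$ and $\lfloor\nu'R\rfloor$ subsets. Under $\theta$, let the adversary fill $G$ with fresh draws from $P_{\theta'}$. Under $\theta'$, let it fill $G'$ with draws from $P_\theta$. The resulting laws $\PP$ and $\PP'$ agree on $G\cup G'$. Let $\mathbb Q$ agree with them there, and give the remaining $(1/2+o(1))N$ observations the law $Q$, independently.

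One of the events $\{\hat k\neq k(\theta)\}$ and $\{\hat k\neq k(\theta')\}$ has $\mathbb Q$-probability at least $1/2$. By symmetry, assume it is the first for infinitely many $s$. The law of large numbers gives $N^{-1}\log(d\mathbb Q/d\PP)\to d/2$ in $\mathbb Q$-probability. Along those $s$, a change of measure yields
\[
\PP\big(\hat k\neq k(\theta)\big)\geq\tfrac14e^{-N(d/2+o(1))}.
\]
Since $d/2<xb/2=(1-2\nu)b$, this contradicts 1.

\emph{Proof that 2 implies 3.} Let $\mathcal K_l$ be increasing totally bounded sets with union $\mathcal S$. For $l\geq2$ put $\gamma=1/l$, take $\eta(\gamma)$ from Lemma \ref{lem:clip} in the Appendix, and let $\mathcal K_l'=\mathcal K_l\cap\{\gamma\leq b\leq1/\gamma\}$. Split $\mathcal K'_l$ into finitely many parts, say $n_l$, such that each part has one label, $\omega$-diameter at most $\eta(\gamma)$, and oscillation of $b$ at most $\gamma$. Pick one candidate from each part.

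By feasibility, Lemma \ref{lem:clip} supplies scores for every pair of candidates with different labels. For $\theta\in\mathcal K_l'$, with candidate $\theta_i$ in its part, Lemma \ref{lem:tour} gives
\[
E_\theta e^{2sb(\theta)U_{k(\theta)}}\leq e^{2s\gamma}E_\theta e^{2sb(\theta_i)\phi_i}\leq2n_le^{3s\gamma}.
\]
Let $l=l_s\to\infty$ so slowly that $\log(1+n_{l_s})=o(s)$. Every $\theta$ with $b(\theta)>0$ eventually lies in $\mathcal K'_{l_s}$, and Lemma \ref{lem:agg} gives 3. If $b(\theta)=0$, there is nothing to prove.\hfill\qed

\medskip
The assumption on $\mathcal S$ covers Hellinger-continuous families on $\sigma$-compact parameter sets and the usual smoothness classes on compact domains. The largest feasible constant is the smallest Bhattacharyya distance between two models, when that distance is finite. The constant in Result 1 of Corollary \ref{cor} is therefore best possible in the worst case.

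Taking $Q=P_{\theta'}$ in \eqref{compat} shows that $b(\theta)\leq\KL(P_{\theta'}\|P_\theta)/2$ whenever $\theta'$ has another label and $b(\theta')>0$. In regular nested models, positive exponents on the larger model thus force exponent zero on the smaller one. This explains the factor $\delta_s^2$ in Result 2.

If $m$ is known, the same attack with $|G|=|G'|=m$, together with \eqref{chernoff}, shows that every rule satisfies
\begin{equation}
\PP_\theta^m\big(\hat k\neq k(\theta)\big)+\PP_{\theta'}^m\big(\hat k\neq k(\theta')\big)\geq e^{-(1-2\nu)N(C(P_\theta,P_{\theta'})+o(1))}\label{known}
\end{equation}
for $k(\theta)\neq k(\theta')$. This is the bound of \cite[Theorem 3]{rym}. When a least favorable pair has $B=C$, as symmetric pairs do, knowing $m$ is of no help in the worst case.

We next show that the votes can come from ordinary posteriors. We use two conditions.
\begin{itemize}
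\item[(A1)] $\Pi(\theta\in M_1:\mathcal D_a(P_0\|P_\theta)\leq\eta)>0$ for all $a>1$ and $\eta>0$.
\item[(A2)] For all $\eta,L>0$ there are sets $\mathcal S_s$ that split into $e^{o(s)}$ parts of $\omega$-diameter at most $\eta$ and satisfy $\Pi(\mathcal S\setminus\mathcal S_s)\leq e^{-Ls}$ for large $s$.
\end{itemize}

\begin{thm}[Bayes Votes]\label{thm:bayes}
Let $P_0=P_{\theta_0}$ with $\theta_0\in M_1$, and assume (A1) and (A2). Let $b\geq0$ be bounded and measurable, with $b(\theta)\to b(\theta_0)>0$ as $\omega(P_\theta,P_0)\to0$ in $M_1$. Suppose that $(b(\theta_0),b(\theta))$ is compatible with $(P_0,P_\theta)$ for all $\theta\notin M_1$. Then the votes \eqref{bayes} satisfy
\[
\PP_0^m(Pr_*\neq\e_1)\leq\exp\{-N[(1-2\nu)b(\theta_0)-o(1)]\}.
\]
\end{thm}

The proof is in the Appendix. The compatibility condition holds for every feasible $b$. It also holds for every constant $b\leq B_0$, which covers the log-odds weights \eqref{odds}.

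Finally, we determine what is lost without weights. Let $Pr_{\rm med}$ be the unweighted Euclidean geometric median of $R$ probability vectors, one from each subset.

\begin{thm}[The Unweighted Median]\label{thm:plain}
\leavevmode
\begin{enumerate}
\item Assume (A1), (A2) and $0<C_0:=\inf_{\theta\notin M_1}C(P_0,P_\theta)<\infty$. If the vectors are the ordinary posterior model probabilities, then
\[
\PP_0^m\big(\|Pr_{\rm med}-\e_1\|>\sqrt{2/s}\big)\leq\exp\{-N[(1-2\nu)C_0/2-o(1)]\}.
\]
\item Let the vectors be computed by any deterministic rule common to the subsets, and let $R\to\infty$. If $k(\theta)\neq k(\theta')$ and $C(P_\theta,P_{\theta'})<\infty$, then
\[
\max_{\vartheta\in\{\theta,\theta'\}}\PP_\vartheta^m\big(Pr_{\rm med}(M_{k(\vartheta)})\leq\tfrac23\big)\geq e^{-N[(1-2\nu)C(P_\theta,P_{\theta'})/2+o(1)]}.
\]
\end{enumerate}
\end{thm}

This proof is also in the Appendix. Under (A1) and (A2), Result 1 improves \eqref{old} for the same estimator, and Result 2 shows that its constant is exact in the worst case. Result 2 applies to every prior and to likelihoods raised to the power $R$. The worst-case constant is therefore $\inf C/2$ without weights and $\inf B$ with them, the infima being over pairs from different models. The second is never smaller than the first, and it is twice as large in symmetric problems.

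\section{VARIABLE SELECTION IN THE LINEAR MODEL}

Consider \eqref{linmod} with $X\sim N(0,I_D)$ and unknown $\sigma$. The models are the supports of a fixed size between $1$ and $D-1$. Put
\[
\kappa(\theta)=\min_{i:\beta_i\neq0}\frac{|\beta_i|}{\sigma},\qquad b^*(\theta)=\frac12\log\Big(1+\frac{\kappa(\theta)^2}{2}\Big).
\]
By a conjugate prior we mean one that gives each model positive mass and, within a model, takes $\sigma^{-2}$ to be gamma distributed and $\beta\,|\,\sigma\sim N(\beta_0,\sigma^2\Sigma_0)$ on the support, with $\Sigma_0$ positive definite.

\begin{thm}[Exact Exponent]\label{thm:linear}
\leavevmode
\begin{enumerate}
\item There are votes such that, for every $\theta$ and all $R$ and $m$,
\[
\PP_\theta^m(Pr_*\neq\e_{k(\theta)})\leq\exp\{-N[(1-2\nu)b^*(\theta)-o(1)]\}.
\]
For any conjugate prior and any $\bar b<\infty$, the Bayes votes for $\min(b^*,\bar b)$ satisfy this bound at every $\theta$ with $b^*(\theta)\leq\bar b$.
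\item Obtain $\theta'$ from $\theta$ by moving a nonzero coefficient of smallest magnitude to an inactive coordinate, so that $b^*(\theta')=b^*(\theta)$. In the worst case over $\{\theta,\theta'\}$, no rule has exponent above $(1-2\nu)b^*(\theta)$, even if it knows $m$ and the pair. As $R\to\infty$, no unweighted median as in Theorem \ref{thm:plain} has exponent above half this value.
\end{enumerate}
\end{thm}

\noindent\textbf{Proof of Theorem \ref{thm:linear}.}
Integrating first over $Y$ and then over $X$ gives
\begin{equation}
\Lambda_t(P_\theta,P_{\theta'})=\frac12\log\frac{t\sigma^2+(1-t)\sigma'^2+t(1-t)\|\beta-\beta'\|^2}{\sigma^{2t}\sigma'^{\,2(1-t)}}.\label{gauss}
\end{equation}

\emph{Proof of 1.} We first show that $b^*$ is feasible. Distinct supports of equal size satisfy $\|\beta-\beta'\|^2\geq\kappa^2\sigma^2+\kappa'^2\sigma'^2$. The weighted arithmetic--geometric mean inequality then gives
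\[
\Lambda_t\geq\frac t2\log\{1+(1-t)\kappa^2\}+\frac{1-t}2\log\{1+t\kappa'^2\}.
\]
Write $b,b'$ for the two values of $b^*$. Set $S=b+b'$, $t=b/S$, $x=2t$ and $y=2-x$. Then $\kappa^2=2(e^{xS}-1)$ and $\kappa'^2=2(e^{yS}-1)$, so $\Lambda_t\geq xy\,g(S)/4$, where
\[
g(S)=\frac1y\log\{1+y(e^{xS}-1)\}+\frac1x\log\{1+x(e^{yS}-1)\}.
\]
Since $2bb'/S=xyS/2$, condition \eqref{compat2} follows from $g(S)\geq2S$. For fixed $x,y$ we have $g(0)=0$ and
\[
g'(S)=\frac{x}{1-(x-1)(1-e^{-xS})}+\frac{y}{1+(x-1)(1-e^{-yS})}.
\]
Both denominators are positive. The inequality $1/z\geq2-z$ yields
\[
g'(S)\geq2+(x-1)\{x(1-e^{-xS})-y(1-e^{-yS})\}\geq2,
\]
because $z(1-e^{-zS})$ is nondecreasing in $z\geq0$ and $x-1=(x-y)/2$. Thus $b^*$ is feasible, and Theorem \ref{thm:opt} gives the first claim.

For the second claim we check the conditions of Theorem \ref{thm:bayes}. By \eqref{gauss} at $t=1/2$, convergence in $\omega$ to a given parameter is equivalent to convergence of $(\beta,\sigma)$. Hence $b^*$ is continuous on each model. Formula \eqref{gauss} remains valid at $t=1-a$ for $\theta'$ near $\theta$, where it equals $-(a-1)\mathcal D_a(P_\theta\|P_{\theta'})$ and tends to zero as $\theta'\to\theta$. This gives (A1).

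For (A2), take $\{|\log\sigma|\leq s^2,\ \|\beta-\beta_0\|\leq s\sigma\}$ in each model. Its complement has mass $O(e^{-cs^2})$ for some $c>0$. Divide the range of $\log\sigma$ into intervals of a small fixed length $\zeta$, and then divide the range of $\beta$ into cubes with side of order $\zeta\sigma$. This gives polynomially many parts, each of diameter $O(\zeta)$ by \eqref{gauss}.

\emph{Proof of 2.} For this pair, \eqref{gauss} equals $\frac12\log\{1+2t(1-t)\kappa^2\}$, so $C(P_\theta,P_{\theta'})=b^*(\theta)$. Apply \eqref{known} and Result 2 of Theorem \ref{thm:plain}.\hfill\qed

\section{CONCLUSION}

A label and a weight from each subset give every exponent $(1-2\nu)b(\theta)$ that the pooled data can give, and condition \eqref{compat} describes these exponents exactly. In the linear model the weights at least double the worst-case exponent of the geometric median, without knowledge of the noise level, the signal strength or the number of corrupted subsets.

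The optimality statements concern first-order exponents as the subset size grows. In asymmetric problems, a rule tuned to a known $m$ can do better at that $m$. We do not claim that the dependence on $\ell$ in \eqref{finite} is sharp, and we have not changed the rate for estimating parameters within the selected model. The sampled tournament may need very many candidates in nonparametric models. Bayes votes need only posterior expectations, at the price of conditions (A1) and (A2).

\section{APPENDIX}

The first lemma is a version of Birg\'e's test between Hellinger balls \cite{birge13}. We include a proof because the exact constant matters.

\begin{lemma}\label{lem:birge}
Let $0<2\varepsilon<\tau\leq\omega(P,P')$ and define $f$ by \eqref{f}. If $\omega(Q,P)\leq\varepsilon$, then $\int f\,dQ\leq\cos(\tau-2\varepsilon)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:birge}.}
Let $c_1=\sin\varepsilon$ and $c_2=\sin(\tau-\varepsilon)>c_1$. Put $g=\sqrt p/(c_2\sqrt p+c_1\sqrt{p'})$, with $g=0$ where $p=0$. Then $c_1f\leq c_2-(c_2^2-c_1^2)g$, with equality where $p+p'>0$. By the Cauchy--Schwarz inequality,
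\[
\cos^2\varepsilon\leq\Big(\int\sqrt{pq}\Big)^2\leq(c_2+c_1\cos\tau)\int g\,dQ=\sin\tau\cos\varepsilon\int g\,dQ.
\]
Since $c_2^2-c_1^2=\sin\tau\sin(\tau-2\varepsilon)$, we obtain
\[
c_1\int f\,dQ\leq\sin(\tau-\varepsilon)-\sin(\tau-2\varepsilon)\cos\varepsilon=c_1\cos(\tau-2\varepsilon).
\]
\hfill\qed

\begin{lemma}\label{lem:clip}
For each $\gamma\in(0,1)$ there is $\eta(\gamma)\in(0,\gamma)$ with the following property. If $b,b'\in[\gamma,1/\gamma]$ are compatible with $(P,P')$, there is a statistic $u\in[0,1]$ of $s$ observations such that
\[
E_Qe^{2sbu}\leq2e^{s\gamma}\quad\text{and}\quad E_{Q'}e^{2sb'(1-u)}\leq2e^{s\gamma}
\]
whenever $\omega(Q,P)\leq\eta(\gamma)$ and $\omega(Q',P')\leq\eta(\gamma)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:clip}.}
Define the extended real function
\[
z=\frac{\log(p'/p)+2b'}{2(b+b')},
\]
with $z=1/2$ where both densities vanish. By \eqref{compat2}, $\int e^{2bz}dP\leq1$ and $\int e^{2b'(1-z)}dP'\leq1$. Let $\tilde z$ be $z$ clipped to $[-H,1+H]$. As $\omega$ dominates total variation, $\omega(Q,P)\leq\eta$ implies
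\[
\int e^{2b\tilde z}dQ\leq1+e^{-2\gamma H}+\eta e^{2(1+H)/\gamma}.
\]
Choose $H$ and then $\eta$, depending only on $\gamma$, so that the right side is at most $e^\gamma$. Let $u=[s^{-1}\sum_i\tilde z(Z_i)]_0^1$. Then $e^{2sbu}\leq1+\prod_ie^{2b\tilde z(Z_i)}$, which gives the first bound. The second follows in the same way from $1-\tilde z$.\hfill\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:bayes}.}
Write $b_0=b(\theta_0)$, $\bar b=\sup b$ and $U=U_1$, and let $p_\theta^s$ be the subset likelihood. Fix $a>1$ and $0<\gamma<\min(1,b_0/2,1/\bar b)$, and let $\eta=\eta(\gamma)$. Put
\[
A=\{\theta\in M_1:\mathcal D_a(P_0\|P_\theta)\leq\zeta\},
\]
where $0<\zeta\leq\eta^2$ is so small that $|b-b_0|\leq\gamma$ on $A$. Then $\Pi(A)>0$, and $\omega(P_0,P_\theta)\leq\eta$ on $A$. Define
\[
H_1(x)=\int_Ab(\theta)e^{2sb(\theta)x}p_\theta^s\,d\Pi,\qquad
H_2(x)=\int_{\mathcal S\setminus M_1}b(\theta)e^{2sb(\theta)(1-x)}p_\theta^s\,d\Pi.
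\]

We claim that $U>0$ implies $H_1(U)\leq H_2(U)$. The marginal likelihood is finite almost everywhere, and where it is zero both sides vanish. Elsewhere, a vote with $w=0$ may be given label 1 without changing any penalty. So if $U>0$, either the label is 1 and $w<1$, or the label is not 1 and $w>0$. In both cases we can move $w$ so that $U$ decreases at unit speed. Every other penalty moves at unit speed, and those that increase equal $1-U$. The derivative of the unnormalized loss \eqref{bayes} along this move is therefore at most $2s\{H_2(U)-H_1(U)\}$. It is nonnegative at a minimum, which proves the claim.

Since $H_1$ is nondecreasing and $H_2$ is nonincreasing, every statistic $V\in[0,1]$ satisfies
\begin{equation}
H_1(U)\leq H_1(V)+H_2(V),\label{compare}
\end{equation}
as one sees by separating the cases $U\leq V$ and $U>V$.

To choose $V$, apply (A2) with $L=2\bar b$. Split $(\mathcal S_s\setminus M_1)\cap\{b\geq\gamma\}$ into $n\leq e^{o(s)}$ parts, each with diameter at most $\eta$ and oscillation of $b$ at most $\gamma$. Pick $\theta_i$ in each part. Let $u_i$ be the statistic of Lemma \ref{lem:clip} for $(P_0,P_{\theta_i})$ and $(b_0,b(\theta_i))$, and let $V=\max_iu_i$. Then
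\begin{align*}
E_\theta e^{2sb(\theta)V}&\leq2(n+1)e^{3s\gamma}&&\text{for }\theta\in A,\\
E_\theta e^{2sb(\theta)(1-V)}&\leq2e^{3s\gamma}&&\text{for }\theta\in\mathcal S_s\setminus M_1.
\end{align*}
The second bound is immediate if $b(\theta)<\gamma$, and otherwise follows from $1-V\leq1-u_i$. Also $e^{2s\bar b}\Pi(\mathcal S\setminus\mathcal S_s)\leq1$. Integrating \eqref{compare} over the sample space gives
\[
\frac{b_0}2\int_AE_\theta e^{2s(b_0-\gamma)U}\,d\Pi\leq\bar b\,(2n+5)e^{3s\gamma}.
\]
Hence some $\theta\in A$, depending on $s$, has $E_\theta e^{2s(b_0-\gamma)U}\leq e^{3s\gamma+o(s)}$. With $\rho=1-1/a$, H\"older's inequality gives
\[
E_0e^{2s\rho(b_0-\gamma)U}\leq\Big(e^{s\mathcal D_a(P_0\|P_\theta)}E_\theta e^{2s(b_0-\gamma)U}\Big)^\rho\leq e^{4s\gamma+o(s)}.
\]
By Lemma \ref{lem:agg}, the failure probability is at most
\[
\exp\{-N[(1-2\nu)\rho(b_0-\gamma)-4\gamma-o(1)]\}.
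\]
The votes do not depend on $a$ or $\gamma$, so we may let $a\to\infty$ and $\gamma\to0$.\hfill\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:plain}.}
Suppose that $r\geq(1/2+s^{-1/2})R$ of the vectors lie within $\xi$ of a probability vector $v$. Comparing the objective at the median $y$ and at $v$ gives $r(\|y-v\|-2\xi)\leq(R-r)\|y-v\|$. Therefore
\begin{equation}
\|y-v\|\leq\sqrt s\,\xi.\label{cluster}
\end{equation}

\emph{Proof of 1.} Fix $0<c<c'<C_0$ and put $t_*=(1-c/c')/2$. Each $\theta\notin M_1$ has some $t'$ with $\Lambda_{t'}(P_0,P_\theta)\geq c'$. By concavity, $t=(1-2t_*)t'+t_*\in[t_*,1-t_*]$ satisfies $\Lambda_t\geq c$. The numbers $b=c/(2-2t)$ and $b'=c/(2t)$ then satisfy \eqref{compat2}. They lie in $[\gamma,1/\gamma]$ for all small $\gamma$, uniformly in $\theta$.

By Lemma \ref{lem:clip} and Markov's inequality, the test that rejects $P_0$ when $u>1-t$ has error at most $2e^{-s(c-\gamma)}$, both under $P_0$ and under every law within $\eta(\gamma)$ of $P_\theta$. Apply (A2) with $L=c$. Take one such test for each of the $n\leq e^{o(s)}$ parts of $\mathcal S_s\setminus M_1$, and reject if any of them does.

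Let $a=1+c/\gamma$ and $A=\{\theta\in M_1:\mathcal D_a(P_0\|P_\theta)\leq\gamma\}$. The variable $W=\Pi(A)^{-1}\int_A(p_\theta^s/p_0^s)\,d\Pi$ has $E_0W^{1-a}\leq e^{sc}$ by Jensen's inequality. So $W<e^{-2s\gamma}$ has probability at most $e^{-sc}$. Separating this event and the rejection event, and using Fubini's theorem on the rest, we get
\[
E_0\Pi(\mathcal S\setminus M_1|Z_{(1)})\leq2ne^{-s(c-\gamma)}+e^{-sc}+\frac{e^{2s\gamma}}{\Pi(A)}\big(2e^{-s(c-\gamma)}+e^{-sc}\big).
\]
Call a subset bad if it gives the wrong models total probability above $1/s$. As $c$ and $\gamma$ are arbitrary, a clean subset is bad with probability at most $q_s=e^{-s(C_0-o(1))}$. All other subsets have vectors within $\sqrt2/s$ of $\e_1$.

By \eqref{cluster}, a failure requires more than $(1/2-\nu-s^{-1/2})R$ bad subsets before contamination. This has probability at most $2^Rq_s^{(1/2-\nu-s^{-1/2})R}$, which is the claimed bound.

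\emph{Proof of 2.} Partition the simplex into at most $s^K$ cells of diameter at most $\sqrt K/s$. By \eqref{chernoff}, there is a cell that contains the vector of a clean subset with probability at least $e^{-s(C+o(1))}$ under both $\theta$ and $\theta'$, where $C=C(P_\theta,P_{\theta'})$. Fix a subset sample whose vector $v$ lies in this cell. One of the two models has mass at most $1/2$ under $v$. Let $\vartheta$ be the corresponding parameter.

Under $\vartheta$, the adversary places the fixed sample in the first $m$ subsets. Let $r=\lceil(1/2+s^{-1/2})R\rceil$. The next $r-m=(1/2-\nu+o(1))R$ vectors all fall in the cell with probability at least $e^{-(r-m)s(C+o(1))}$. On that event, \eqref{cluster} gives $Pr_{\rm med}(M_{k(\vartheta)})\leq1/2+\sqrt{K/s}$, which is below $2/3$ for large $s$.\hfill\qed

\end{document}
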